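# Active Ranking with Subset-wise Preferences and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probably approximately correct (PAC) ranking of $n$ items in the Plackett-Luce model by a learner that plays subsets of size $k$, observes top-$m$ feedback, has $s$ bits of memory, and prints the items from best to worst. Saha and Gopalan (2019) obtained the optimal sample complexity $\Theta\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ with a pivot trick that cuts the number of stored estimates from $O(n^2)$ to $n$. We determine how much further the memory can be cut. Every $(\epsilon,\delta)$-PAC learner needs

$$\Omega\Big(\frac{n}{m\epsilon^2}\Big(\ln\frac n\delta+\frac ns\Big)\Big)$$

rounds. We give an algorithm that matches this up to an absolute constant when $\epsilon\ge 1/n$ and $\frac k\epsilon\,\mathrm{polylog}(n/\delta)\le s\le n$. The memory needed for the optimal sample complexity is therefore $\Theta\big(n/\ln\frac n\delta\big)$ bits whenever that value lies in this range. This is a vanishing fraction of a bit per item, whereas polylogarithmic memory forces a nearly quadratic dependence on $n$. The tradeoff is caused by noise: it holds for constant $\epsilon$, and it disappears if choice probabilities are reported exactly.

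## 1 Introduction

Sorting has long been studied under two constraints: unreliable comparisons (Feige et al., 1994) and limited workspace (Borodin and Cook, 1982). The first line of work led to active ranking from preference feedback, where the resource counted is the number of rounds.

Saha and Gopalan (2019) settled this count for subset-wise feedback in the Plackett-Luce (PL) model. They also emphasised a second saving. By comparing every item with one *pivot*, their algorithms keep $n$ scores in place of a table of pairwise estimates. One might hope to keep almost nothing. An $\epsilon$-accurate ranking only has to split the scores into $O(1/\epsilon)$ bands, so a learner could sweep through the items once per band, re-estimate each score, and print the items of the current band. The difficulty is that an item near the edge of a band may then be printed twice or never.

We show that this difficulty is unavoidable and find its price. Our contributions are as follows.

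1. We prove that every $s$-bit PAC ranking algorithm needs $\Omega\big(\frac{n}{m\epsilon^2}(\ln\frac n\delta+\frac ns)\big)$ rounds (Section 6). The algorithm may be fully adaptive, need not be symmetric, and may consult a random string that is not charged to its memory.

2. We show that the memory term survives imperfect output. It holds when a small constant fraction of the items may be misplaced. Allowing $d$ items to be repeated or omitted only replaces $s$ by $s+d\ln(en/d)$ (Theorem 12).

3. We give an algorithm, *Sweep-and-Print*, that matches the lower bound without logarithmic loss (Section 5). For pairwise comparisons it covers all memory sizes from $\Theta(\ln^3\frac n\delta)$ to $n$.

The lower bound rests on the fact that the two halves of the printed list must be complementary, although only $s$ bits pass between them. This forces the set of items in the first half to have low entropy. That set must also respond to small changes in $\Omega(n)$ different weights, and a low-entropy output can do so only after many rounds. The algorithm stores a short fingerprint of each decision and later reconstructs the decision from new samples.

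**Related Work.** The closest work is Saha and Gopalan (2019), whose problem, pivot and rank-breaking estimates we use. Other PAC ranking results include Szörényi et al. (2015), Falahatgar et al. (2017) and Ren et al. (2018). These algorithms hold a ranking of all items in memory, and the known lower bounds do not depend on memory. We know of no earlier sample–memory tradeoff for PAC ranking, even for $k=2$.

For noiseless sorting with write-only output, the product of time and space is $\Theta(n^2)$ over a wide range (Beame, 1991; Pagter and Rauhe, 1998). Those lower bounds need many distinguishable keys and do not apply to a constant number of bands.

Our problem is closer to reproducible computation. Grossman and Liu (2019) treat the state of a machine halfway through its output as advice for reproducing that output. They also stabilise decisions by drawing a random threshold and testing it. We borrow both ideas. Replicable estimation, where an answer must be repeated on new samples or confined to a short list, is studied by Impagliazzo et al. (2022), Dixon et al. (2023), Hopkins et al. (2024) and Chen et al. (2026). Quadratic costs are known there (Bun et al., 2023). In our problem no stability requirement is imposed; it follows from the memory bound.

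Our lower bound combines the integration by parts of fingerprinting arguments (Dwork et al., 2015) with an entropy inequality in the style of Russo and Zou (2016). Barnes and Özgür (2021) prove a related bound on Fisher information. Recovering a set from a hash and a noisy copy goes back to Slepian and Wolf (1973).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\oplus$ for symmetric difference, and $H$ for Shannon entropy in nats. All constants in $O,\Omega,\Theta$ are absolute. Throughout,
$$n\ge20,\qquad 2\le k\le n,\qquad 1\le m\le k,\qquad 0<\epsilon\le\tfrac1{10},\qquad 0<\delta\le\tfrac14,$$
and
$$L=\Big\lceil\ln\frac n\delta\Big\rceil,\qquad D=L+\Big\lceil\frac{k-2}{\epsilon}\Big\rceil .$$

**The Plackett-Luce model.** An instance is a vector $\theta\in(0,1]^n$ with $\max_i\theta_i=1$. A *draw* from a set $S$ returns $i\in S$ with probability $\theta_i/\sum_{j\in S}\theta_j$.

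## 3 Problem Setup

**Definition 1 ($\epsilon$-Best-Ranking).** A list containing every item exactly once is an $\epsilon$-Best-Ranking if $i$ precedes $j$ whenever $\theta_i\ge\theta_j+\epsilon$.

### 3.1 Feedback and memory models

In each round the learner plays a set of exactly $k$ items. It receives *top-$m$ ranking (TR) feedback*: the list formed by $m$ successive draws from that set without replacement. Winner feedback is the case $m=1$.

**Definition 2 ($s$-bit learner).** An $s$-bit learner has at most $2^s$ states. At each step it chooses an action as a randomised function of its state. The possible actions are to play a set, print one item, do nothing, or halt. Its next state is a randomised function of its state, its action and any feedback. Printed items are appended to a list that the learner cannot read.

These functions may depend arbitrarily on $n,k,m,\epsilon,\delta$. In our lower bounds they may also depend on a random string $R$ of any length, drawn in advance. Our algorithm uses no such string, and its scratch space is counted in $s$.

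### 3.2 Performance Objective: Correctness and Sample Complexity

A learner is **$(\epsilon,\delta)$-PAC-Rank** if, on every instance, it halts almost surely and prints an $\epsilon$-Best-Ranking with probability at least $1-\delta$. Its *sample complexity* is the supremum over instances of its expected number of rounds. Let $T^*(s)$ be the infimum of this quantity over all $s$-bit $(\epsilon,\delta)$-PAC-Rank learners.

## 4 Parameter Estimation with Small Memory

Suppose $i\ne j$ belong to the played set. The round yields a *duel* between them if the feedback lists at least one of them, and the one listed first wins. The next two lemmas adapt tools of Saha and Gopalan (2019). Proofs of all results are in the appendices.

**Lemma 3 (Duels).** Let a set $S$ of size $k$ be played repeatedly. The successive duels of $i,j\in S$ are independent, and $i$ wins each with probability $\theta_i/(\theta_i+\theta_j)$. An item $b\in S$ with $\theta_b\ge\frac12\max_{j\in S}\theta_j$ is listed in each round with probability at least $m/(4k)$.

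**Lemma 4 (Finding a pivot).** With $O(nL/m)$ rounds and $O(kL^2)$ bits, one can find an item $b$ that satisfies $\theta_b\ge1/2$ with probability at least $1-\delta/4$.

Given such a pivot, put $\mu_i=\theta_i/(\theta_i+\theta_b)$. Then
$$\theta_i\ge\theta_j+\epsilon\quad\Longrightarrow\quad\mu_i-\mu_j\ge\frac{\theta_b\,\epsilon}{(1+\theta_b)^2}\ge\frac{2\epsilon}9. \tag{1}$$

To *test* a group of at most $k-1$ items with $N$ duels, add $b$, pad the set to size $k$, and play it until $b$ has been listed $N$ times. Let $\hat\mu_i$ be the fraction of its first $N$ duels with $b$ that $i$ wins, and set $\hat\mu_b=1/2$. By Lemma 3 this takes at most $4kN/m$ rounds in expectation. By Hoeffding's inequality, conditionally on the past,
$$\Pr(|\hat\mu_i-\mu_i|>u)\le2e^{-2Nu^2}. \tag{2}$$
We never assume independence between estimates from the same group.

## 5 Algorithm for TR Feedback with Bounded Memory

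Assume $\epsilon\ge1/n$ and $C_0DL^2\le s\le n$. The absolute constants $C_1\ge1$ and $C_0\ge2C_1$ are fixed in Appendix B.4. Set
$$t=\max\Big\{L,\Big\lceil \frac{C_1n}{s}\Big\rceil\Big\},\quad J=\Big\lceil\frac{10}\epsilon\Big\rceil,\quad\gamma=\frac1{10J},\quad\eta=\frac\gamma t,\quad\zeta=\frac{\delta}{10^4n^3},\quad K=2000 .$$
Then $tD\le n$. Split $[n]$ into at most $2n/(tD)$ intervals of at most $tD$ items each, called *blocks*. For $1\le j<J$ define the grid of thresholds
$$G_j=\{10j\gamma+a\eta:\ a=0,\dots,t-1\}.$$

Let $q=4KD+\lceil\log_2(1/\zeta)\rceil=O(D)$. For a uniformly random $\alpha\in\mathbb F_{2^q}$, the *fingerprint* of a set $V$ is $\Phi(V)=\sum_{i\in V}\alpha^i$. It can be accumulated item by item, in any order.

### 5.1 The *Sweep-and-Print* algorithm

The algorithm builds sets $\emptyset=V_J\subseteq\dots\subseteq V_0=[n]$, where $V_j$ approximates $\{i:\mu_i>10j\gamma\}$. Sweep $j$ prints $V_j\setminus V_{j+1}$. Each intermediate $V_j$ is used in two sweeps and must be exactly the same set both times.

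There are three subroutines, specified below. *Scan* classifies a block against a threshold. *Match* tries to turn a fingerprint into a short description of the set. *Read* uses that description to report membership item by item.

**Algorithm 1: *Sweep-and-Print***

1. Find a pivot $b$ by Lemma 4, and draw $\alpha$.
2. For $j=J-1,\dots,0$, and within each sweep for every block $X$:
   - **(a) Recover.** If $j<J-1$, take the stored record $(\tau,y)$ of $X$ and repeat *Match*$(X,\tau,y)$ until it succeeds. This gives a description of $V_{j+1}\cap X$.
   - **(b) Create.** If $j>0$, repeat the following until *Match* succeeds: draw $\tau$ uniformly from $G_j$; run *Scan*$(X,\tau)$, keeping only the fingerprint $y$ of its accepted set; run *Match*$(X,\tau,y)$. The last set fingerprinted is $V_j\cap X$. Keep its description, and overwrite the record of $X$ with $(\tau,y)$.
   - **(c) Print.** Apply *Read* to the descriptions and print $(V_j\setminus V_{j+1})\cap X$. The sets $V_J$ and $V_0$ need no description. Then discard the descriptions.
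3. Halt early if step 2 would exceed $4\bar T/\delta$ rounds, where $\bar T=O\big(nt/(m\epsilon^2)\big)$ is the bound in (7) below.

**Theorem 5 (*Sweep-and-Print*: Correctness, Memory and Sample Complexity).** If $\epsilon\ge1/n$ and $C_0DL^2\le s\le n$, then *Sweep-and-Print* is an $s$-bit $(\epsilon,\delta)$-PAC-Rank learner with sample complexity $O\big(\frac n{m\epsilon^2}(\ln\frac n\delta+\frac ns)\big)$.

Lemmas 6–8 below assume $\theta_b\ge1/2$.

### 5.2 The *Scan* subroutine

Let $\ell_0=\lceil\log_2L\rceil$ and $\ell_1=\lceil\log_2(1/\eta)\rceil$. For each *level* $\ell=1,\dots,\ell_1$ put
$$\Delta_\ell=2^\ell\eta,\qquad \varphi_\ell=\begin{cases}8^{-\ell}&\ell<\ell_0,\\ \zeta\,8^{-\ell}&\ell\ge\ell_0,\end{cases}\qquad N_\ell=\Big\lceil\frac2{\Delta_\ell^2}\ln\frac2{\varphi_\ell}\Big\rceil .$$

In *Scan*$(X,\tau)$, every item of $X$ starts at level $\ell_1$. At level $\ell$ it is tested with $N_\ell$ new duels.

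- If $|\hat\mu_i-\tau|>\Delta_\ell$, the item exits with *exit level* $\ell(i)=\ell$. It joins the *accepted set* $A$ if and only if $\hat\mu_i>\tau$.
- Otherwise it moves down one level. An item that moves below level 1 exits with $\ell(i)=0$ and is not accepted.

The *doubtful set* of the scan is $\Lambda=\{i:\ell(i)\le\ell_0+1\}$.

To form groups, the scan keeps one queue per level. It serves $k-1$ items from the lowest queue holding that many, and admits a new item only when there is no such queue. At the end it empties the remaining partial queues from the top down, still serving full queues first. Each queue thus holds fewer than $2k$ items, and each level has at most one incomplete group. A scan uses $O(kL^2)$ bits and reports items as they exit.

Call a test of $i$ at level $\ell$ *accurate* if $|\hat\mu_i-\mu_i|\le\Delta_\ell/2$. Call a scan *clean* if all its tests at levels $\ell\ge\ell_0$ are accurate. Call $i$ *far* from $\tau$ if $|\mu_i-\tau|>2\Delta_{\ell_0}$. Since $t\ge L$, we have $2\Delta_{\ell_0}\le4\gamma$.

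**Lemma 6 (Clean scans).** A scan is clean with probability at least $1-n\zeta$. In a clean scan every item outside $\Lambda$ is far, and a far item is accepted if and only if $\mu_i>\tau$.

**Lemma 7 (Cost of a scan).** For each block $X$ there is a function $c_X$ such that *Scan*$(X,\tau)$ takes at most $c_X(\tau)$ rounds in expectation, in whatever order the items arrive, and
$$\sum_{j=1}^{J-1}\mathbf E_{\tau\sim G_j}\,c_X(\tau)=O\Big(\frac D{m\eta^2}\Big).$$

### 5.3 The *Match* and *Read* subroutines

If a scan satisfies $|\Lambda|\le KDL$ and $\sum_{i\in\Lambda}4^{-\ell(i)}\le KD$, its *candidate family* is
$$\mathcal C=\Big\{V\subseteq X:\ V\oplus A\subseteq\Lambda,\ \ \sum_{i\in V\oplus A}\ell(i)\le KD\Big\}.$$
Otherwise $\mathcal C=\emptyset$. Overruling a decision thus costs more when the decision was more confident. This weighting keeps the fingerprint at $O(D)$ bits for a block of $tD$ items.

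**Lemma 8 (Candidates).** Always $|\mathcal C|\le2^{4KD}$. Draw $\tau$ uniformly from $G_j$ and run two independent scans at $\tau$. With probability at least $1/2$, the accepted set of the first lies in the candidate family of the second.

*Match*$(X,\tau,y)$ runs a scan, admitting items in label order. It retains $\Phi(A)$ and the items of $\Lambda$ with their exit levels and decisions, and stops storing these items if there are more than $KDL$. It then searches $\mathcal C$ for a set $V$ with $\Phi(V)=y$, using $\Phi(V)=\Phi(A)+\Phi(V\oplus A)$. If it finds one, it succeeds and returns the *description* $(\tau,\Lambda,V\cap\Lambda)$. This uses $O(DL^2)$ bits.

*Read*$(\tau,\Lambda,V\cap\Lambda)$ runs a new scan at $\tau$. When an item exits, it reports the stored decision if the item is in the stored set $\Lambda$, and the new decision otherwise. In step 2(c) the two *Read*s run in series: items leaving the first are passed to the second, with their first decision attached.

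**Remark 1.** A particular set may be very hard to recover. But step 2(b) keeps a set only after recovering it once. The probability of keeping it and the expected number of attempts in step 2(a) then cancel. This is why constant success probability in Lemma 8 is enough.

## 6 Lower Bound

**Theorem 9 (Lower bound on Sample Complexity with $s$ bits).** For every $s\ge1$,
$$T^*(s)=\Omega\Big(\frac n{m\epsilon^2}\Big(\ln\frac n\delta+\frac ns\Big)\Big).$$

Theorems 5 and 9 together give the tradeoff.

**Corollary 10.** Let $\epsilon\ge1/n$. For $C_0DL^2\le s\le n$,
$$T^*(s)=\Theta\Big(\frac n{m\epsilon^2}\Big(\ln\frac n\delta+\frac ns\Big)\Big).$$
If $C_0DL^3\le n$, then $\Theta\big(n/\ln\frac n\delta\big)$ bits are necessary and sufficient for sample complexity $O\big(\frac n{m\epsilon^2}\ln\frac n\delta\big)$.

The first term in Theorem 9 is the bound of Saha and Gopalan (2019), who state it for symmetric algorithms. Appendix C.4 includes a short proof for all learners. The second term is new, and we prove it under a weaker requirement on the output.

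**Definition 11 ($d$-acceptable list).** A list is $d$-acceptable if at most $d$ items fail to occur in it exactly once, and it can be obtained from an $\epsilon$-Best-Ranking by at most $n/100$ insertions and deletions.

**Theorem 12 (Lower bound for imperfect output).** Let $0\le d\le n$ be an integer. Suppose that, on every instance, an $s$-bit learner halts with a $d$-acceptable list with probability at least $3/4$. Then its sample complexity $T$ satisfies
$$T\ge\frac{n^2}{10^4\,m\epsilon^2B},\qquad B=(s+4)\ln2+d\ln\frac{en}d,$$
where the last term is $0$ for $d=0$.

**Designing the problem instances.** Let $f=\lfloor n/4\rfloor\ge n/5$ and $\lambda=2\epsilon$. For $x\in[-2\lambda,2\lambda]^f$ set
$$\theta_i=e^{x_i-2\lambda}\quad(i\le f),\qquad\theta_i=e^{-2\lambda}\quad(f<i<n),\qquad\theta_n=1 .$$

*Cut* the run just after the learner prints its $\lfloor n/2\rfloor$-th entry. Let $U$ be the set of items of $[f]$ printed before the cut, and $U'$ the set of items of $[f]$ not printed after it. Suppose the cut is reached, the learner halts, and $|U\oplus U'|\le d$. Then define $W\in\{-1,1\}^f$ by $W_i=1$ if and only if $i\in U$. In all other cases let $W=0$.

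Let $\nu$ be the number of rounds played, and put $W^N=W\cdot\mathbf 1(\nu\le N)$.

**Lemma 13 (Small memory forces low entropy).** On each of these instances, $H(W^N\mid R)\le B$ for every $N$.

**Lemma 14 (Low entropy limits sensitivity).** The functions $F_i(x)=\mathbf E_xW^N_i$ are continuously differentiable. For every $x$ and every $a\in[0,1]^f$,
$$\sum_{i=1}^fa_i\,\frac{\partial F_i}{\partial x_i}(x)\le\sqrt{2mTB}.$$

Correctness forces the left side to be $\Omega(n/\epsilon)$ on average over $x$, for suitable weights $a$. Appendix C.3 gives this last step.

**Remark 2 (The role of noise).** Suppose a play returned the exact winning probabilities. One sweep would find a best item, and $\lceil1/\epsilon\rceil$ further sweeps would print the bands $(1-j\epsilon,1-(j-1)\epsilon]$ in turn. This takes $O(n/(k\epsilon))$ plays and $O(k+\log(n/\epsilon))$ bits.

**Remark 3 (The role of the output).** As in classical sorting tradeoffs, the items must be printed in order. For $\epsilon\ge1/n$, Section 4 already shows how to print accurate scores in label order with $O(kL^2)$ bits and $O(nL/(m\epsilon^2))$ rounds. That would leave the sorting to someone else.

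## 7 Conclusion and Future Work

In the range of Corollary 10, the $n$ estimates of the pivot trick can be replaced by $\Theta(n/\ln\frac n\delta)$ bits at a constant-factor cost in rounds. Below that point the number of rounds is inversely proportional to the memory. Along the whole curve, top-$m$ feedback saves a factor of order $m$, and the subset size saves nothing.

The lower bound holds for every $s$, but we have not matched it when $s<C_0DL^2$ or $\epsilon<1/n$. In particular, we do not know whether large subsets become harmful when $s$ is much smaller than $k$. We have also not optimised running time: *Match* may examine $2^{O(D)}$ candidates, a bound that is exponential in $k/\epsilon$ for $k>2$.

# Supplementary Material

## A Appendix for Section 4

### A.1 Proof of Lemma 3

At any draw where $i$ and $j$ are both still available, their probabilities are in the ratio $\theta_i:\theta_j$. Summing over the draw at which the first of them appears gives the same ratio for winning the duel. Rounds are i.i.d., so successive duels are too.

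While $b$ is available, each draw selects it with probability at least $1/(2k)$. It is therefore listed with probability at least $1-e^{-m/(2k)}\ge m/(4k)$. ∎

### A.2 Proof of Lemma 4

Keep an incumbent $b$, initially item 1. Group it with the next $k-1$ items, padding the last group if necessary. Play the group $\lceil8kN/m\rceil$ times, where $N=\Theta(L)$, and store this feedback in $O(kL^2)$ bits.

For each pair with at least $N$ duels, let $\hat p_{ij}$ be the fraction of the first $N$ won by $i$. These values are recomputed from the stored feedback when needed. Look for an item $c$ such that $\hat p_{ci}$ is defined and at least $0.49$ for every other $i$ in the group. If the item found satisfies $c\ne b$ and $\hat p_{cb}>0.51$, replace $b$ by $c$. Then discard the feedback and move to the next group. In total this takes $O(nL/m)$ rounds.

Consider the event that all defined estimates have error at most $0.01$ and that, in each group, a heaviest item is listed at least $N$ times. By Lemma 3 and the Hoeffding and Chernoff bounds, it fails with probability at most $n(2k^2e^{-N/5000}+e^{-N/4})$. A suitable $N=\Theta(L)$ makes this at most $\delta/4$.

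On this event a heaviest item of the group qualifies as $c$, and any qualifying $c$ has at least $12/13$ of that item's weight. A replacement increases $\theta_b$. If there is no replacement, then $\theta_b\ge\frac{12}{13}\theta_c$. So once an item of weight 1 has been processed, $\theta_b\ge(12/13)^2>1/2$ for the rest of the run. ∎

## B Appendix for Section 5

By (2), a test of an item at level $\ell$ is inaccurate with conditional probability at most $\varphi_\ell$. Say that $i$ is classified *correctly* if it is accepted exactly when $\mu_i>\tau$. An accurate test at level $\ell$ has two properties:

- **(P1)** If $|\mu_i-\tau|>2\Delta_\ell$, the item exits.
- **(P2)** If the item exits with exit level $\ell$, then $|\mu_i-\tau|>\Delta_\ell/2$ and it is classified correctly.

### B.1 Proof of Lemma 6

A scan is unclean with probability at most $n\sum_{\ell\ge\ell_0}\zeta8^{-\ell}\le n\zeta$.

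In a clean scan, a far item exits at level $\ell_0$ or higher by (P1), and is classified correctly by (P2). An item outside $\Lambda$ has $|\mu_i-\tau|>\Delta_{\ell_0+2}/2=2\Delta_{\ell_0}$ by (P2), so it is far. ∎

### B.2 Proof of Lemma 7

Fix $\tau$. Let $h_i$ be the least integer $h\ge0$ with $|\mu_i-\tau|\le2^{h+2}\eta$. Then $h_i\le\ell_1$. Let $r_i$ be the highest level at which a test of $i$ is inaccurate, with $r_i=0$ if there is none. We claim that
$$\begin{aligned}
&\Pr(r_i\ge r)\le2\cdot8^{-r}\quad\text{for all } r\ge0;\\
&r_i<h_i\ \Longrightarrow\ \ell(i)\ge h_i\text{ and } i\text{ is classified correctly};\\
&\ell(i)\le\max\{r_i,\,h_i+2\}.
\end{aligned}\tag{3}$$
The first line is a union bound. In the second, $h_i\ge1$, so $|\mu_i-\tau|>2\Delta_{h_i}$, and (P1) and (P2) apply. For the third, if $\ell(i)>r_i$ then (P2) gives $2^{\ell(i)-1}\eta<|\mu_i-\tau|\le2^{h_i+2}\eta$.

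From (3), and then Markov's inequality,
$$\mathbf E\,4^{-\ell(i)}\le4^{-h_i}+2\cdot8^{-h_i}\le3\cdot4^{-h_i},\qquad\Pr(\ell(i)\le\ell)\le3\min\{1,4^{\ell-h_i}\}. \tag{4}$$

For $\ell\ge0$ put $\Psi_\ell(\tau)=\sum_{i\in X}\min\{1,4^{\ell-h_i}\}$. The grids $G_j$ are disjoint, and each consists of $t$ multiples of $\eta$. For a fixed item, at most $2^{h+3}+1\le9\cdot2^h$ multiples of $\eta$ give $h_i=h$. Hence
$$\sum_j\mathbf E_{\tau\sim G_j}\Psi_\ell(\tau)\le\frac{9|X|}t\sum_{h\ge0}2^h\min\{1,4^{\ell-h}\}\le27\cdot2^\ell D. \tag{5}$$

Item $i$ is tested at level $\ell$ exactly when $\ell(i)\le\ell$. If $z$ items are tested at that level, they form at most $(z+k-2)/(k-1)$ groups. Each group has conditional expected cost at most $4kN_\ell/m$. By (4) we may therefore take
$$c_X(\tau)=\frac8m\sum_{\ell=1}^{\ell_1}N_\ell\big(3\Psi_\ell(\tau)+k-2\big).$$
None of this depends on the order of arrival.

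Now $(J-1)(k-2)\le10D$. Also $\Delta_\ell\le2$, so rounding up at most doubles $N_\ell$. By (5),
$$\sum_j\mathbf E_{\tau\sim G_j}c_X(\tau)=O\Big(\frac Dm\sum_\ell2^\ell N_\ell\Big)=O\Big(\frac D{m\eta^2}\Big(\sum_{\ell\ge1}\frac\ell{2^\ell}+\frac{\ln(1/\zeta)}{2^{\ell_0}}\Big)\Big).$$
The inner bracket is $O(1)$, since $\ln(1/\zeta)=O(L)$ and $2^{\ell_0}\ge L$. ∎

### B.3 Proof of Lemma 8

If $\mathcal C\neq\emptyset$, then
$$|\mathcal C|\le\sum_{E\subseteq\Lambda}4^{KD-\sum_{i\in E}\ell(i)}=4^{KD}\prod_{i\in\Lambda}\big(1+4^{-\ell(i)}\big)\le(4e)^{KD}\le2^{4KD}.$$

Mark quantities of the second scan with primes, and let $\bar r_i=\max\{r_i,r_i'\}$. If $i\in A\oplus A'$, one of the scans misclassified $i$. By (3), $\bar r_i\ge h_i$ and $\ell'(i)\le\bar r_i+2$. Thus, given $\tau$,
$$\mathbf E\big[\ell'(i)\mathbf 1(i\in A\oplus A')\big]\le\sum_{r\ge h_i}4(r+2)8^{-r}\le11\cdot4^{-h_i}. \tag{6}$$

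Average over $\tau\in G_j$ and use (4), (5), (6) and $2^{\ell_0+1}\le4L$. This gives
$$\mathbf E|\Lambda'|\le324DL,\qquad\mathbf E\sum_{i\in\Lambda'}4^{-\ell'(i)}\le81D,\qquad\mathbf E\sum_{i\in A\oplus A'}\ell'(i)\le297D .$$
By Markov's inequality, these three quantities are at most $KDL$, $KD$ and $KD$ respectively, except with total probability $702/K$.

If both scans are clean, Lemma 6 gives $A\oplus A'\subseteq\Lambda'$. Hence $\Pr(A\notin\mathcal C')\le702/2000+2n\zeta<1/2$. ∎

### B.4 Proof of Theorem 5

**Memory.** Since $t\le n$ and $\epsilon\ge1/n$, every counter and threshold needs $O(L)$ bits. A record needs $O(D)$ bits, so all records together need $O(n/t)$ bits. Choose $C_1$ so that this is at most $s/2$.

The pivot search, queues, descriptions, candidate search and field arithmetic use $O(DL^2)$ bits, because $k\le D$. Choose $C_0\ge 2C_1$ so that this is also at most $s/2$.

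**An ideal run.** Condition on a pivot with $\theta_b\ge1/2$. In the *ideal run* there is no early halt, records store sets in place of fingerprints, and *Match* succeeds exactly when the target set lies in $\mathcal C$. This run does not depend on $\alpha$.

Fix a block $X$ and $1\le j<J$, and write $\bar c=\mathbf E_{\tau\sim G_j}c_X(\tau)$. Let $P(\tau,V)$ be the probability that one attempt in step 2(b) draws $\tau$ and that its first scan has accepted set $V$. Let $g(\tau,V)$ be the probability that $V$ lies in the candidate family of a new *Match* at $\tau$. By Lemma 8,
$$p:=\sum_{\tau,V}P(\tau,V)g(\tau,V)\ge\tfrac12 .$$
The attempts are i.i.d., so the pair that is kept has law $Pg/p$. The set $V_j\cap X$ incurs three expected costs.

- Creating it takes $1/p$ attempts on average, each with two scans. This costs at most $2\bar c/p$.
- Recovering it in the next sweep takes $1/g(\tau,V)$ attempts on average, given $(\tau,V)$. This costs at most
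$$\sum_{\tau,V:\,g>0}\frac{P(\tau,V)g(\tau,V)}p\cdot\frac{c_X(\tau)}{g(\tau,V)}\le\frac{\bar c}p .$$
- Reading it twice costs at most $2\sum_{\tau,V}P(\tau,V)g(\tau,V)c_X(\tau)/p\le2\bar c/p$.

The total is at most $10\bar c$. By Lemma 7, the expected number of rounds in step 2 of the ideal run is at most
$$\bar T:=\frac{2n}{tD}\cdot\frac{C_2D}{m\eta^2}=O\Big(\frac{nt}{m\epsilon^2}\Big) \tag{7}$$
for an absolute constant $C_2$.

The same computation with $c_X$ replaced by 1 gives at most 10 scans per pair $(X,j)$ in expectation. Since $J-1\le10n$, there are at most $100n^2$ scans in expectation overall.

**Correctness of the ideal run.** By Lemma 6, all scans are clean except with probability $100n^3\zeta=\delta/100$. Suppose they are.

Items outside the stored set $\Lambda$ of a description are far, so all scans at that threshold classify them alike. Both *Read*s of $V_j\cap X$ therefore reproduce it exactly.

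Thresholds in $G_j$ lie in $[10j\gamma,(10j+1)\gamma)$, and $2\Delta_{\ell_0}\le4\gamma$. Lemma 6 then gives
$$\{i:\mu_i\ge(10j+5)\gamma\}\subseteq V_j\subseteq\{i:\mu_i\ge(10j-4)\gamma\}.$$
This also holds for $j=0$ and $j=J$. It follows that $V_{j+1}\subseteq V_j$, so every item is printed exactly once.

Suppose $i'$ is printed in sweep $j$ and $\theta_i\ge\theta_{i'}+\epsilon$. By (1) and $\gamma\le\epsilon/100$,
$$\mu_i>\mu_{i'}+19\gamma\ge(10j+15)\gamma .$$
So $i\in V_{j+1}$, and $i$ was printed in an earlier sweep. The output is an $\epsilon$-Best-Ranking.

**The real run.** For distinct sets $V$ and $V'$, the difference $\Phi(V)-\Phi(V')$ is a nonzero polynomial in $\alpha$ of degree at most $n$. It vanishes with probability at most $n2^{-q}$.

Say there is a *collision* if, in some *Match* of the ideal run, a candidate other than the target has the target's fingerprint. The ideal run is independent of $\alpha$, so a collision has probability at most
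$$100n^2\cdot2^{4KD}\cdot n2^{-q}\le\delta/100 .$$
Couple the two runs by giving them the same randomness. Without a collision they agree until the real run halts.

By Markov's inequality, the ideal run exceeds $4\bar T/\delta$ rounds with probability at most $\delta/4$. Including the pivot search, the total failure probability is at most $\delta/4+\delta/100+\delta/100+\delta/4<\delta$.

The real run always halts, because every scan plays at least once and the number of rounds is capped. With a good pivot and no collision, it is no longer than the ideal run. Its expected number of rounds is therefore at most
$$O\Big(\frac{nL}m\Big)+\bar T+\Big(\frac\delta4+\frac\delta{100}\Big)\frac{4\bar T}\delta=O\Big(\frac{nt}{m\epsilon^2}\Big).$$
Finally, $t=O(L+n/s)$. ∎

## C Appendix for Section 6

We may assume that the sample complexity $T$ is finite.

### C.1 Proof of Lemma 13

Let $M$ be the state just after the cut, with $M=\bot$ if the cut is never reached. Then $H(M\mid R)\le(s+1)\ln2$, and $M=\bot$ implies $W=0$.

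Condition on $R$ and on a value $M\ne\bot$. The instance is fixed, so the run after the cut is independent of the run before it. For $u\subseteq[f]$ let
$$P(u)=\Pr(U=u),\qquad Q(u)=\Pr(\text{the learner halts and }|u\oplus U'|\le d).$$
Then $W$ equals the sign vector of $u$ with probability $P(u)Q(u)$. Also
$$\sum_uP(u)=1,\qquad\sum_uQ(u)\le\Gamma:=\sum_{j\le d}\binom fj .$$
By Cauchy–Schwarz, counting the outcome $W=0$ separately,
$$\sum_w\sqrt{\Pr(W=w)}\le1+\sum_u\sqrt{P(u)Q(u)}\le2\sqrt\Gamma .$$

For any distribution $\pi$, Jensen's inequality gives
$$H(\pi)=2\sum_w\pi(w)\ln\pi(w)^{-1/2}\le2\ln\sum_w\sqrt{\pi(w)}.$$
Hence $H(W\mid R,M)\le\ln(4\Gamma)$.

Revealing $M$ and the bit $\mathbf 1(\nu\le N)$ costs at most $(s+2)\ln2$. Therefore $H(W^N\mid R)\le(s+4)\ln2+\ln\Gamma\le B$, using $\ln\Gamma\le d\ln(en/d)$. ∎

### C.2 Proof of Lemma 14

Let $\nu_N=\min\{\nu,N\}$. The first $\nu_N$ rounds consist of $m\nu_N$ draws. Let $I_r$ be the outcome of draw $r$, and let $p_{r,i}$ be its conditional probability of being $i$. Define
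$$Z_i=\sum_{r\le m\nu_N}\big(\mathbf 1(I_r=i)-p_{r,i}\big).$$
This is the derivative in $x_i$ of the log-likelihood of these draws.

Once all the learner's randomness is fixed, $W^N$ is a function of these draws. There are finitely many possible draw sequences, each with smooth probability, and $|Z_i|\le mN$. We may therefore differentiate under the expectation. So $F_i$ is continuously differentiable, with $\partial F_i/\partial x_i=\mathbf E_x[W_i^NZ_i]$.

For a fixed $w\in\{-1,1\}^f\cup\{0\}$, put $Y_w=\sum_ia_iw_iZ_i$. Each draw adds to $Y_w$ a conditionally centred variable whose range has length at most 2. By Hoeffding's lemma and optional stopping at a bounded time, for every $\beta>0$,
$$\mathbf E_x\big[e^{\beta Y_w-\beta^2m\nu_N/2}\,\big|\,R\big]\le1 .$$

Let $\pi(w)=\Pr_x(W^N=w\mid R)$. By Jensen's inequality, and then bounding one term of a nonnegative sum by the whole sum,
$$\mathbf E_x\Big[\beta Y_{W^N}-\frac{\beta^2m\nu_N}2+\ln\pi(W^N)\Big]\le\ln\mathbf E_x\sum_w\pi(w)\,e^{\beta Y_w-\beta^2m\nu_N/2}\le0 .$$
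With Lemma 13, this gives
$$\sum_ia_i\frac{\partial F_i}{\partial x_i}(x)=\mathbf E_xY_{W^N}\le\frac{\beta mT}2+\frac B\beta .$$
Optimising over $\beta$ proves the claim. ∎

### C.3 Proof of Theorem 12

Let $\chi(z)=1$ for $z\ge\lambda$, $\chi(z)=-1$ for $z\le-\lambda$, and $\chi(z)=0$ otherwise. Call the items $f<i<n$ *anchors*. Since $\lambda\le1/5$,
$$e^{-\lambda}-e^{-2\lambda}\ge e^{-2\lambda}-e^{-3\lambda}\ge\lambda e^{-3/5}>\epsilon .$$
So in every $\epsilon$-Best-Ranking:

- an item with $\chi(x_i)=1$ precedes all anchors, and has position at most $f+1$;
- an item with $\chi(x_i)=-1$ follows all anchors and item $n$, and has position at least $n-f+1$.

Suppose the learner halts with a $d$-acceptable list. The list has at least $0.99n$ entries, so the cut is reached. An item printed exactly once is not in $U\oplus U'$, so $W\ne0$.

An item that is neither inserted nor deleted occurs once, within $n/100$ of its position in the underlying ranking. For $n\ge20$,
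$$f+1+\frac n{100}\le\Big\lfloor \frac n2\Big\rfloor<n-f+1-\frac n{100}.$$
Hence at most $n/100$ items have $\chi(x_i)W_i=-1$.

Write $v(x)=\sum_i|\chi(x_i)|$. Then $\sum_i\chi(x_i)W_i$ is at least $v(x)-n/50$ with probability at least $3/4$, and it is always at least $-v(x)$. Its expectation is therefore at least $v(x)/2-n/50$. For $x$ uniform on the cube, $\mathbf E\,v(x)=f/2$, so
$$\mathbf E\sum_i\chi(x_i)W_i\ge\frac f4-\frac n{50}\ge\frac{3n}{100}. \tag{8}$$

Let $a(z)=\min\{1,\,2-|z|/\lambda\}$. This function vanishes at $\pm2\lambda$, and $a'=-\chi/\lambda$ almost everywhere. Integrate by parts in each coordinate, and apply Lemma 14 at each $x$ with $a_i=a(x_i)$:
$$\frac1\lambda\,\mathbf E\sum_i\chi(x_i)F_i(x)=\mathbf E\sum_ia(x_i)\frac{\partial F_i}{\partial x_i}(x)\le\sqrt{2mTB}.$$

Now let $N\to\infty$. Then $W^N\to W$ pointwise, so bounded convergence and (8) give $3n/(200\epsilon)\le\sqrt{2mTB}$. Thus
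$$T\ge\frac{9n^2}{80000\,m\epsilon^2B}\ge\frac{n^2}{10^4\,m\epsilon^2B}. \qquad ∎$$

### C.4 Proof of Theorem 9

An $\epsilon$-Best-Ranking is $0$-acceptable. Theorem 12 therefore gives $T=\Omega\big(n^2/(m\epsilon^2s)\big)$.

For the other term, keep $d=0$ and restrict to $x\in\{-\lambda,\lambda\}^f$. Let $x^i$ be $x$ with coordinate $i$ negated, and let $E_x$ be the event $W=x/\lambda$. By the position bounds in C.3, $\Pr_x(E_x)\ge1-\delta$. These events are disjoint, so $\sum_i\Pr_x(E_{x^i})\le\delta$. Consequently $\Pr_{x^i}(E_x)$ has average at most $\delta/f$ over all pairs $(x,i)$.

We use Lemma 1 of Kaufmann et al. (2016). Take two instances with mutually absolutely continuous feedback laws, a learner that stops almost surely, and an event $E$ determined by its run. The lemma says that the expected sum of the per-round KL divergences, under the first instance, is at least $\mathrm{kl}(p,p')$. Here $p$ and $p'$ are the two probabilities of $E$, and the binary relative entropy satisfies $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$.

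Passing from $x$ to $x^i$ multiplies $\theta_i$ by $e^u$, where $|u|=4\epsilon\le1$. A draw that selects $i$ with probability $p_i$ has divergence
$$\ln\big(1+p_i(e^u-1)\big)-p_iu\le p_i(e^u-1-u)\le16\epsilon^2p_i .$$
By the chain rule, one round contributes at most $16m\epsilon^2$ after summing over $i$.

Apply the lemma to $x$, $x^i$ and $E_x$, sum over $i$, and average over $x$. Jensen's inequality gives
$$16m\epsilon^2T\ge f\Big(\frac34\ln\frac f\delta-\ln2\Big)\ge\frac f2\ln\frac f\delta\ge\frac n{20}\ln\frac n\delta ,$$
where we used $f/\delta\ge20$ and $f\ge n/5$. Averaging the two lower bounds on $T$ proves the theorem. ∎
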